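# A randomized coarse-grid method for bound-constrained deconvolution with cost governed by the average condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bound-constrained least-squares problems on an $N\times\dots\times N$ grid with $n$ points, in fixed dimension, whose Hessian $H$ is positive definite and is diagonalized by the discrete Fourier or cosine transform. We give a randomized method that reaches relative root-mean-square error $\varepsilon$ in $n^{1+o(1)}\sqrt{\bar\kappa}\,\ln^2(2\bar\kappa/\varepsilon)$ expected operations in exact arithmetic. Here $\bar\kappa$ is the ratio of the arithmetic and harmonic means of the eigenvalues of $H$; it replaces the condition number in the bound for accelerated gradient methods. Nothing is assumed about the data, the active set or the regularity of the spectrum. For the 29-point out-of-focus blur and a regularization parameter $1/N\le\lambda\le1$, the factor $\lambda^{-1}$ in the cost becomes $\lambda^{-1/2}$. For any two-dimensional periodic blur whose kernel receives a Gaussian perturbation of fixed relative size, the cost is almost linear in $n$ with probability 0.99, simultaneously for all data and all $\lambda\ge0$ in standard-form Tikhonov regularization.

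*Keywords:* Bound-constrained least squares; Image deblurring; Average condition number; Multilevel method; Randomized algorithm

## 1. Introduction

Tikhonov deblurring with a prescribed dynamic range leads to the problem

$$\min_{l\le x\le u}\ \frac12\|Ax-b\|^2+\frac12\lambda^2\|Bx\|^2. \tag{1}$$

Here $A$ is the blur, $B$ is the regularization operator, and $x$ is an image with $n=N^d$ pixels, where $d$ is fixed. We take $H=A^TA+\lambda^2B^TB$ to be positive definite and denote its condition number by $\kappa$. Under periodic boundary conditions, $H$ is diagonalized by the discrete Fourier transform (DFT). Under Neumann conditions, with a blur that is even in each variable, it is diagonalized by the discrete cosine transform of type II (DCT) [2]. Without the bounds, (1) therefore costs $O(n\ln n)$ operations.

Morini, Porcelli and Chan [1] showed experimentally that imposing the bounds restores images markedly better than clipping the unconstrained solution. Building on [3], they proposed a Newton method that works on a subset of the pixels, and they proved its local quadratic convergence. This leaves open how much more expensive the bounds make deblurring in the worst case.

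Methods based on conjugate gradients, such as [1,4,5], solve systems with principal submatrices of $H$. Fast transforms do not diagonalize these matrices, and the general bound is of order $\sqrt\kappa$ products per system. Accelerated projected gradient [6] and optimally tuned splitting methods [7] solve the whole problem with order $\sqrt\kappa$ transforms, up to logarithms. For general matrices accessed through products, this dependence is optimal even with randomization [8]. Nearly linear algorithms exist for graph Laplacians [9] and for problems of small treewidth [10], but deblurring matrices generally belong to neither class. For linear programs with the sparsity of a two-dimensional stencil, the bound in [11] is $n^{3/2}$, up to logarithms.

The closest results concern accelerated coordinate descent [12,13]. When $H$ has constant diagonal, they replace $\kappa$ by $\operatorname{tr}H/(n\lambda_{\min}(H))$ in the number of sweeps. However, each update uses a column of $H$, or of the dense matrix $H^{-1}$ if the method is applied to the dual problem. The benefit of fast transforms is then lost; see also [14] on the limited gains of stochastic methods in deblurring.

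We prove that both ends of the spectrum can be averaged while retaining essentially the cost of fast transforms. Define

$$\bar\kappa=\frac{\operatorname{tr}H}{n}\cdot\frac{\operatorname{tr}H^{-1}}{n}\le\kappa,\qquad L(n)=\exp\sqrt{\ln n\,\ln\ln n}=n^{o(1)}.$$

For every positive definite $H$ diagonalized by the DFT or the DCT, Theorem 5.1 solves (1) to relative root-mean-square error $\varepsilon$ with an expected number of operations at most

$$n\,L(n)^{C}\,\sqrt{\bar\kappa}\;\ln^2(2\bar\kappa/\varepsilon), \tag{2}$$

where $C$ depends only on $d$. To our knowledge, no such bound was known even for linear systems with an arbitrary principal submatrix of $H$.

We draw two consequences for $d=2$. First, consider the out-of-focus blur of radius 3 tested in [1], in its 29-point discretization. For $1/N\le\lambda\le1$ we have $\kappa\asymp\lambda^{-2}$ but $\bar\kappa=O(\lambda^{-1})$. At $\lambda=1/N$, the bound for fixed accuracy drops from $n^{3/2+o(1)}$ to $n^{5/4+o(1)}$. Second, the periodic problem with $B=I$ has almost linear smoothed complexity. After a Gaussian perturbation of fixed relative size of an arbitrary kernel, $\bar\kappa=O(\ln n)$ for all $\lambda\ge0$ with probability 0.99.

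Like [1], our method solves reduced problems on subsets of the pixels. The subsets are random arithmetic progressions, so the reduced problem can again be modelled by a convolution and solved recursively. The sampling device comes from sparse Fourier algorithms [15,16]. The coarse correction is in the spirit of [17], and its analysis through a quadratic potential was suggested by [18]. The outer loop is an accelerated proximal point method [19,20]. The main new ingredient is the coarse operator: the large eigenvalues of $H$ and those of $H^{-1}$ are aliased separately, and their quotient is taken afterwards.

Section 2 constructs the coarse grids, and Section 3 presents the algorithm. Section 4 analyses it for matrices that are close to the identity on average, and Section 5 removes this restriction. Section 6 treats deblurring, and Section 7 concludes.

## 2. Random coarse grids

Let $G_N=(\mathbb Z/N\mathbb Z)^d$ and $\mathrm e(t)=\exp(2\pi\mathrm it)$. A *symbol* is a function $f:G_N\to\mathbb R$ with $f(-k)=f(k)$, and $\langle f\rangle$ is its mean. The corresponding capital letter $F$ denotes the real symmetric matrix with eigenvalue $f(k)$ on the Fourier vector $(n^{-1/2}\mathrm e(k\cdot i/N))_{i\in G_N}$. We write $\|x\|_F^2=x^TFx$ and denote Fourier coefficients by $\hat x_k$. Constants in Sections 2–5 depend only on $d$, and $C$ may change from line to line.

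Fix $N_c\le N$ and put

$$n_c=N_c^d,\qquad \rho=n_c/n,\qquad \Lambda=(1+\log_2N)^d.$$

Draw $s$ uniformly from $G_N$. Independently, draw $Z$ uniformly from the $d\times d$ matrices that are invertible modulo $N$. This can be done by rejection, because a uniform matrix is invertible with probability

$$\prod_{p\mid N}\prod_{r=1}^d(1-p^{-r})\ \ge\ \prod_{p\mid N}(1-p^{-1})^d\ \ge\ \Lambda^{-1}. \tag{3}$$

The last inequality holds since $N$ has at most $\log_2N$ prime divisors $p$, and the $j$th of them is at least $j+1$.

Let $\varphi(t)=\prod_{r=1}^d\sin^{d+2}(\pi t_r)$ on $[0,1]^d$, extended by zero. Identify $G_{N_c}$ with $\{0,\dots,N_c-1\}^d$ and define the restriction $S\in\mathbb R^{n_c\times n}$ by

$$(Sx)_j=\chi_j\,x_{i(j)},\qquad i(j)=s+Zj,\qquad \chi_j=\varphi\big((j+\tfrac12\mathbf 1)/N_c\big)\in(0,1].$$

On this grid, the frequency $k$ appears at $\alpha_k=(N_c/N)Z^Tk$, which is defined modulo $N_c$. Let $|y|$ be the maximum-norm distance from $y$ to $N_c\mathbb Z^d$, and set

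$$K(y)=(1+|y|)^{-d-1},\qquad \gamma_{mk}=C_0\sum_{\substack{m'\in G_{N_c}\\ |m'-\alpha_k|\le1/2}}K(m-m')\qquad(m\in G_{N_c},\ k\in G_N).$$

**Lemma 2.1.** *There are positive constants $C_0,c_0,c_2$ and a constant $c_1\ge1$ with the following properties.*

*(i) $SS^T\preceq I$, and $\mathbb E\,S^TS=\rho_0I$ with $\rho_0\ge c_0\rho$.*

*(ii) In the Fourier bases, $S$ has entries $\mathrm e(k\cdot s/N)\hat S_{mk}$, where $\hat S_{mk}$ does not depend on $s$. Moreover, $|\hat S_{mk}|\le\sqrt\rho\,\gamma_{mk}$ and $\sum_m\gamma_{mk}\le c_1$.*

*(iii) If $k\ne k'$, then $\mathbb E\sum_m\gamma_{mk}\gamma_{mk'}\le c_2\Lambda/n_c$.*

**Proof.** The pixels $i(j)$ are distinct, and each is uniformly distributed. Hence $SS^T=\operatorname{diag}(\chi_j^2)$ and $\mathbb E\,S^TS=n^{-1}\sum_j\chi_j^2\,I$. In each coordinate, at least a third of the points $(j_r+\frac12)/N_c$ lie in $[\frac14,\frac34]$. This proves (i).

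The sum defining $\gamma_{mk}$ has between one and $2^d$ terms. Thus $\gamma_{mk}$ lies between two constant multiples of $C_0K(m-\alpha_k)$. Also, $\sum_mK(m-\alpha)\le C$ for every $\alpha$. Direct computation gives

$$\hat S_{mk}=(nn_c)^{-1/2}\sum_j\chi_j\,\mathrm e\big((\alpha_k-m)\cdot j/N_c\big).$$

The function $\varphi$ is compactly supported and of class $C^{d+1}$, so $|\hat\varphi(y)|\le C(1+\|y\|_\infty)^{-d-1}$. By Poisson summation,

$$|\hat S_{mk}|\le\sqrt\rho\sum_{t\in\mathbb Z^d}|\hat\varphi(m-\alpha_k+N_ct)|\le C\sqrt\rho\,K(m-\alpha_k).$$

Choosing $C_0$, and then $c_1$, large enough proves (ii).

For (iii), one of $|m-\alpha_k|$ and $|m-\alpha_{k'}|$ is at least $|\alpha_k-\alpha_{k'}|/2$. Therefore

$$\sum_m\gamma_{mk}\gamma_{mk'}\le CK(\alpha_k-\alpha_{k'}).$$

Let $q$ be the order of $k-k'$ in $G_N$. If $Z$ were uniform among all matrices, then $\alpha_k-\alpha_{k'}$ would equal $N_cr/q$ with $r$ uniform in $G_q$. Invertibility excludes $r=0$. Put $\tau=N_c/q$ and group the remaining $r$ by their distance $t$ from $q\mathbb Z^d$. By (3),

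$$\mathbb E\,K(\alpha_k-\alpha_{k'})\le\frac{C\Lambda}{q^d}\sum_{t\ge1}\frac{t^{d-1}}{(1+\tau t)^{d+1}}\le\frac{C\Lambda}{q^d\tau^{d-1}}\sum_{t\ge1}\frac1{(1+\tau t)^2}\le\frac{C\Lambda}{(q\tau)^d}=\frac{C\Lambda}{n_c}.\qquad\square$$

For a symbol $f\ge0$, define its *aliased symbol* by

$$(\mathcal Af)(m)=c_1\rho\sum_k\gamma_{mk}f(k).$$

It is even because $\gamma_{-m,-k}=\gamma_{mk}$, and it does not depend on $s$. To compute it, add each $f(k)$ to the lattice points nearest to $\alpha_k$ and then convolve once with $K$. This takes $O(n\ln n)$ operations.

**Lemma 2.2.** *If $f\ge0$ and $f_c=\mathcal Af$, then $\langle f_c\rangle\le c_1^2\langle f\rangle$ and $SFS^T\preceq F_c$.*

**Proof.** The first claim follows from $\sum_m\gamma_{mk}\le c_1$. For the second, the Cauchy–Schwarz inequality gives

$$y^TSFS^Ty\le\rho\sum_kf(k)\Big(\sum_m\gamma_{mk}|\hat y_m|\Big)^2\le c_1\rho\sum_{k,m}f(k)\gamma_{mk}|\hat y_m|^2=y^TF_cy.\qquad\square$$

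## 3. A randomized coarse-grid method

It costs nothing to treat the more general problem

$$\min_x\ \Phi(x)=\frac12x^THx-c^Tx+\psi(x),\qquad \psi(x)=\sum_i\psi_i(x_i), \tag{4}$$

where each $\psi_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. We denote the unique solution by $x^*$ and put $g(x)=Hx-c$. Problem (1) corresponds to $c=A^Tb$, with $\psi_i$ the indicator function of $[l_i,u_i]$.

We count exact arithmetic operations, elementary functions, rounding and uniform random integers at unit cost. We assume that the eigenvalues of $H$ are given. We also assume that the scalar proximal map of $t\psi_i$ can be evaluated at unit cost for every $t>0$; for (1), this map is clipping.

Let $H$ have symbol $h>0$. We measure its average distance from the identity by

$$\theta(h)=\big\langle\max\{h,1/h\}-1\big\rangle.$$

A small value of $\theta(h)$ still permits a condition number of order $(n\theta(h))^2$.

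The algorithm has an integer parameter $R\ge R_0$, where $R_0$ is a sufficiently large constant. Set

$$\eta=R^{-d},\qquad \nu=\big\lceil8c_0^{-1}R^d\ln(2R^{2d})\big\rceil.$$

**Algorithm 3.1 (Random Coarse-Grid Method).** The input is a problem (4) on $G_N$ and a starting point $x$, which need not be feasible.

1. *Coarsest grid:*
If $N\le R$, apply $x\leftarrow\operatorname{prox}_{\psi/2}(x-g(x)/2)$ a total of $\lceil4\ln(2/\eta)\rceil$ times, and return $x$.

2. *Splitting of the symbol:*
Set $v=\max\{1,1/h\}$ and $w=\max\{1,h\}$, so that $h=w/v$. Set $N_c=\lceil N/R\rceil$. Perform Steps 3–5 $\nu$ times and return $x$.

3. *Choice of the coarse grid:*
Draw a new $S$ as in Section 2, and set
$$v_c=1+\mathcal A(v-1),\qquad w_c=1+\mathcal A(w-1),\qquad h_c=w_c/v_c.$$

4. *Reduced problem:*
Apply the algorithm recursively, starting from $Sx$, to
$$\min_y\ (Sg(x))^T(y-Sx)+\frac12\|y-Sx\|_{H_c}^2+\sum_j\chi_j^2\,\psi_{i(j)}(y_j/\chi_j). \tag{5}$$
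Let $\tilde y$ be the result.

5. *Correction:*
Set $x\leftarrow x+\frac14VS^TV_c^{-1}(\tilde y-Sx)$.

For problem (1), the last term of (5) is the constraint $Sl\le y\le Su$. In general, its $j$th proximal map is obtained from that of $\psi_{i(j)}$ by rescaling. Thus (5) is again of the form (4). Since $\max\{h_c,1/h_c\}\le v_c+w_c-1$, Lemma 2.2 gives

$$\theta(h_c)\le c_1^2\,\theta(h). \tag{6}$$

When $N>R$, we have $R^{-d}\le\rho\le(2/R)^d$. We take $R_0$ large enough that $c_1\rho\le1$ and $\eta\le1/3$.

## 4. Convergence analysis

We first examine one pass through Steps 3–5 from a fixed point $x$. Define

$$z=V^{-1}(x-x^*),\qquad Q=V+W,\qquad \|p\|_c=\|p\|_{V_cW_c}.$$

Then $x-x^*=Vz$ and $g(x)-g(x^*)=Wz$. Since $\min\{v,w\}=1$, we have $v+w=vw+1$. Hence

$$\|x-x^*\|_H^2=\|z\|_{VW}^2\le\|z\|_Q^2\le2\|z\|_{VW}^2. \tag{7}$$

Lemmas 2.1(i) and 2.2 also give

$$SQS^T\preceq V_c+W_c\preceq2V_cW_c. \tag{8}$$

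Let $y^*$ be the exact solution of (5), and put $p=V_c^{-1}(y^*-Sx)$. The effect of aliasing is measured by

$$r=(W_c-I)SVz+(V_c-I)SWz,\qquad \mathcal E=\|r\|_{(V_cW_c)^{-1}}.$$

The next lemma is the only place in the analysis of a pass where the constraints enter.

**Lemma 4.1.** *For every choice of $S$,*

$$p^TSQz\le-(SVz)^T(SWz)-\|p\|_c^2+\mathcal E\|p\|_c.$$

**Proof.** Let $\psi_c$ be the last term of (5). The optimality conditions for (4) and (5) imply

$$-Sg(x^*)\in\partial\psi_c(Sx^*),\qquad -Sg(x)-W_cp\in\partial\psi_c(y^*).$$

The first inclusion uses the separability of $\psi$. Since $y^*-Sx^*=SVz+V_cp$, monotonicity of $\partial\psi_c$ yields

$$0\ge(SVz+V_cp)^T(SWz+W_cp)=(SVz)^T(SWz)+p^T(SQz+r)+\|p\|_c^2.$$

Finally, $|p^Tr|\le\mathcal E\|p\|_c$. $\square$

The product $(SVz)^T(SWz)$ has mean $\rho_0\|z\|_{VW}^2$, which is of first order in $\rho$. We now show that the mean of $\mathcal E^2$ is of second order.

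**Lemma 4.2.** *If $\theta(h)\le\rho^2/\Lambda$, then $\mathbb E\,\mathcal E^2\le C\rho^2\|z\|_{VW}^2$.*

**Proof.** Interchanging $v$ and $w$ interchanges the two terms of $r$. It therefore suffices to treat $r_1=(W_c-I)SVz$.

Fix $Z$ and average over $s$. The coarse symbols do not depend on $s$, and the characters $\mathrm e(k\cdot s/N)$ are orthonormal. Using Lemma 2.1(ii) and $(w_c-1)^2/w_c\le w_c-1$, we obtain

$$\mathbb E_s\|r_1\|_{(V_cW_c)^{-1}}^2\le\sum_k|\hat z_k|^2\,T_k,\qquad T_k=v(k)^2\sum_m\rho\gamma_{mk}^2\,\frac{w_c(m)-1}{v_c(m)}.$$

Substitute $w_c(m)-1=c_1\rho\sum_{k'}\gamma_{mk'}(w(k')-1)$. Write $T_k=T_k'+T_k''$, where $T_k'$ collects the term $k'=k$ and $T_k''$ the others.

The term $T_k'$ vanishes unless $w(k)>1$, and in that case $v(k)=1$. Therefore

$$T_k'\le c_1\rho^2w(k)\sum_m\gamma_{mk}^3\le c_1^4\rho^2w(k).$$

To bound $T_k''$, note that $\rho\gamma_{mk}\le c_1\rho\le1$. Consequently,

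$$v_c(m)\ge1+c_1\rho\gamma_{mk}(v(k)-1)\ge\rho\gamma_{mk}v(k).$$

This cancels one factor $v(k)$, and Lemma 2.1(iii) gives

$$\mathbb E\,T_k''\le c_1\rho\,v(k)\sum_{k'\ne k}(w(k')-1)\,\mathbb E\sum_m\gamma_{mk}\gamma_{mk'}\le c_1c_2\Lambda\,\theta(h)\,v(k).$$

Thus $\mathbb E\,T_k\le C\rho^2v(k)w(k)$, as required. $\square$

**Lemma 4.3.** *Suppose that $\theta(h)\le\rho^2/\Lambda$ and that the recursive call satisfies*

$$\mathbb E\big[\|\tilde y-y^*\|_{H_c}^2\,\big|\,s,Z\big]\le\eta^2\|Sx-y^*\|_{H_c}^2.$$

*If $R_0$ is large enough, then the value $z^+$ of $z$ after Step 5 satisfies*

$$\mathbb E\|z^+\|_Q^2\le(1-c_0\rho/8)\,\|z\|_Q^2.$$

**Proof.** Put $\tilde p=V_c^{-1}(\tilde y-Sx)$. The hypothesis on the recursive call says that $\|\tilde p-p\|_c^2$ has conditional mean at most $\eta^2\|p\|_c^2$. Since $z^+=z+\frac14S^T\tilde p$,

$$\|z^+\|_Q^2=\|z\|_Q^2+\frac12p^TSQz+\frac12(\tilde p-p)^TSQz+\frac1{16}\|S^T\tilde p\|_Q^2.$$

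By (8), the conditional mean of the third term is at most $\eta\|p\|_c\|z\|_Q$. That of the fourth is at most $\frac18(1+\eta)^2\|p\|_c^2\le\frac14\|p\|_c^2$. Applying Lemma 4.1 to the second term, we find

$$\begin{aligned}\mathbb E\big[\|z^+\|_Q^2\,\big|\,s,Z\big]&\le\|z\|_Q^2-\tfrac12(SVz)^T(SWz)-\tfrac14\|p\|_c^2+\|p\|_c\big(\tfrac12\mathcal E+\eta\|z\|_Q\big)\\&\le\|z\|_Q^2-\tfrac12(SVz)^T(SWz)+\tfrac12\mathcal E^2+2\eta^2\|z\|_Q^2.\end{aligned}$$

Now average over $s$ and $Z$. Lemma 2.1(i), Lemma 4.2, (7) and $\eta\le\rho$ give

$$\mathbb E\|z^+\|_Q^2\le(1-c_0\rho/4+C\rho^2)\|z\|_Q^2.$$

Since $\rho\le(2/R_0)^d$, the claim follows. $\square$

**Theorem 4.1.** *Let $n\ge16$, and set*

$$R=\max\{R_0,\lceil L(n)\rceil\},\qquad J=\lceil\ln N/\ln R\rceil,\qquad \theta_*=R^{-2d}c_1^{-2J}\Lambda^{-1}.$$

*Then $\theta_*\ge L(n)^{-C}$. If $\theta(h)\le\theta_*$, Algorithm 3.1 started from any $x^0$ returns a vector $x$ with*

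$$\mathbb E\|x-x^*\|_H^2\le\eta^2\|x^0-x^*\|_H^2. \tag{9}$$

*Its expected number of operations is at most $nL(n)^C$.*

**Proof.** At depth $j$ the grid has side $\lceil N/R^j\rceil$, so the depth is at most $J$. By (6), every symbol in the recursion has $\theta\le R^{-2d}/\Lambda$. The corresponding value of $\Lambda$ on a coarser grid is no larger. Hence the condition on $\theta$ in Lemma 4.3 holds at every level.

We prove (9) for every call, by induction from the coarsest grid. That grid has at most $R^d$ points, so the bound on $\theta$ places all eigenvalues in $[\frac12,2]$. Each iteration of Step 1 then reduces the Euclidean error by a factor $3/4$. Passing to the energy norm costs a factor 2, and (9) follows.

On any other grid, the induction hypothesis allows us to apply Lemma 4.3 to each pass. By (7) and the choice of $\nu$,

$$\mathbb E\|x-x^*\|_H^2\le2\exp(-c_0R^{-d}\nu/8)\,\|x^0-x^*\|_H^2\le\eta^2\|x^0-x^*\|_H^2.$$

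At depth $j$ there are $\nu^j$ calls, on grids with $n_j\le(2/R)^{dj}n$ points. Apart from recursion, each call costs $O(\nu n_j(\ln n)^{d+1})$ in expectation, including the rejection sampling of $Z$. Since $\nu(2/R)^d\le C\ln R$, the total is at most

$$nR^d(\ln n)^{d+1}(C\ln R)^{J+2}.$$

Finally, $J\le1+\sqrt{\ln n/\ln\ln n}$. This gives both the cost bound and the bound on $\theta_*$. $\square$

## 5. Acceleration strategy

For a general symbol, we flatten the middle of the spectrum and retain its two tails. Put

$$h_+=\frac{2\langle h\rangle}{\theta_*},\qquad h_-=\frac{\theta_*}{2\langle1/h\rangle},\qquad \tilde h=\frac{h}{\min\{h_+,\max\{h_-,h\}\}}.$$

Since $\max\{\tilde h,1/\tilde h\}-1\le h/h_++h_-/h$, we have

$$\theta(\tilde h)\le\theta_*,\qquad h_-\tilde H\preceq H\preceq h_+\tilde H.$$

Define

$$D=2h_+\tilde H-H,\qquad \mu=\frac{h_-}{3h_+}=\frac{\theta_*^2}{12\bar\kappa},$$

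so that $h_+\tilde H\preceq D\preceq2h_+\tilde H$. Consider the Moreau envelope

$$\Phi_D(y)=\min_x\ \Phi(x)+\frac12\|x-y\|_D^2, \tag{10}$$

and let $\mathcal T(y)$ be the minimizer in (10). The quadratic part of (10) has Hessian $2h_+\tilde H$. After division by $2h_+$, Theorem 4.1 therefore applies to it.

In the $D$-inner product, $\Phi$ is $\mu_0$-strongly convex with $\mu_0=h_-/(2h_+)$. We use the standard properties of the envelope in this inner product [21]. The function $\Phi_D$ is minimized at $x^*$, its gradient $y-\mathcal T(y)$ is 1-Lipschitz, and it is strongly convex with constant $\mu_0/(1+\mu_0)\ge\mu$.

Starting from $x=\bar x=x^0$, we iterate

$$y=\frac{x+\sqrt\mu\,\bar x}{1+\sqrt\mu},\qquad x^+=y-\tilde g,\qquad \bar x^+=(1-\sqrt\mu)\bar x+\sqrt\mu\,y-\frac{\tilde g}{\sqrt\mu}. \tag{11}$$

Here $\tilde g=y-\tilde x$, and $\tilde x$ is obtained by applying Algorithm 3.1 repeatedly to (10), starting from $y$. By (9), $O(\ln(1/\mu))$ repetitions ensure that, conditionally on the past,

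$$\mathbb E\|\tilde g-\nabla\Phi_D(y)\|_D^2\le(\mu/8)^2\,\|\nabla\Phi_D(y)\|_D^2. \tag{12}$$

**Theorem 5.1.** *Let $n=N^d\ge16$. Let $H$ be real, symmetric, positive definite, and diagonalized by the $d$-dimensional DFT or DCT. In the model of Section 3, for every problem (4), every $x^0$ and every $0<\varepsilon<1$, one can compute a random vector $x$ with*

$$\mathbb E\|x-x^*\|^2\le\varepsilon^2\|x^0-x^*\|^2,$$

*using an expected number of operations bounded by (2). For problem (1), $x$ can be taken feasible.*

**Proof.** Consider the DFT first. Translate so that $x^*=0$ and $\min\Phi_D=0$, and use the $D$-inner product until further notice. Put $t=\sqrt\mu$ and

$$\Psi=\Phi_D(x)+\frac\mu2\|\bar x\|^2.$$

Suppose first that $\tilde g$ equals $g_y=\nabla\Phi_D(y)$. Smoothness gives $\Phi_D(x^+)\le\Phi_D(y)-\frac12\|g_y\|^2$. Convexity of the squared norm and the identity $t(\bar x-y)=y-x$ give

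$$\frac\mu2\|\bar x^+\|^2\le(1-t)\frac\mu2\|\bar x\|^2+t\Big(\frac\mu2\|y\|^2-\langle g_y,y\rangle\Big)+(1-t)\langle g_y,x-y\rangle+\frac12\|g_y\|^2.$$

By strong convexity, the expression in large parentheses is at most $-\Phi_D(y)$. Also, $\langle g_y,x-y\rangle\le\Phi_D(x)-\Phi_D(y)$. Adding these estimates gives $\Psi^+\le(1-t)\Psi$.

An error $\delta=\tilde g-g_y$ moves $x^+$ by $-\delta$ and $\bar x^+$ by $-\delta/t$. The inequality $\|\nabla\Phi_D\|^2\le2\Phi_D$ shows that $\sqrt{\Phi_D}$ is $2^{-1/2}$-Lipschitz. Hence the error changes $\sqrt{\Psi^+}$ by at most $\|\delta\|$.

Since $y$ is a convex combination of $x$ and $\bar x$, we have $\|g_y\|\le\|y\|\le\sqrt{2\Psi/\mu}$. By (12) and Minkowski's inequality, conditionally on the past,

$$(\mathbb E\Psi^+)^{1/2}\le(1-t/2)\sqrt\Psi+\frac{\sqrt2\,t}{8}\sqrt\Psi\le(1-t/4)\sqrt\Psi.$$

Initially, $\Psi\le\|x^0\|^2$.

We now return to the Euclidean norm. As $\theta(\tilde h)\le1$, the eigenvalues of $\tilde H$ lie in $[(1+n)^{-1},1+n]$. Thus $D$ has condition number at most $8n^2$. After $k$ iterations of (11),

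$$\mathbb E\|x-x^*\|^2\le\frac{16n^2}{\mu}\,(1-\sqrt\mu/4)^{2k}\,\|x^0-x^*\|^2.$$

It suffices to take $k=O(\mu^{-1/2}\ln(n/(\mu\varepsilon)))$. Each iteration costs at most $nL(n)^C\ln(1/\mu)$ in expectation, and $1/\mu\le L(n)^C\bar\kappa$. This proves (2). For problem (1), a final projection onto the box does not increase the error.

For the DCT, let $h(k)$, $k\in\{0,\dots,N-1\}^d$, be the eigenvalues of $H$. Let $E$ denote even reflection onto $G_{2N}$. Define a symbol on $G_{2N}$ by $h_e(\pm k_1,\dots,\pm k_d)=h(k)$, and give it the value $\operatorname{tr}H/n$ whenever some component equals $N$.

The reflection of the $k$th cosine vector is a combination of the Fourier vectors with frequencies $(\pm k_1,\dots,\pm k_d)$. Hence $H_eE=EH$. The optimality conditions are pointwise, so $Ex^*$ solves the periodic problem with Hessian $H_e$ and reflected $c$ and $\psi_i$. Moreover,

$$\langle h_e\rangle\le\frac{2\operatorname{tr}H}{n},\qquad \langle1/h_e\rangle\le\frac{2\operatorname{tr}H^{-1}}{n}.$$

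We apply the periodic result from $Ex^0$ with accuracy $2^{-d/2}\varepsilon$, and restrict the answer to the original grid. $\square$

The theorem also covers the reduced Newton systems of [1]. Given an index set $\mathcal I$ and numbers $\Delta_i\ge0$, take $\psi_i(t)=\frac12\Delta_it^2$ for $i\in\mathcal I$, and let $\psi_i$ be the indicator function of $\{0\}$ otherwise. Then (4) is the system

$$(H+\operatorname{diag}\Delta)_{\mathcal I\mathcal I}\,x_{\mathcal I}=c_{\mathcal I}.$$

The bound (2) holds uniformly in $\mathcal I$ and $\Delta$.

## 6. Applications to image deblurring

Let $d=2$. Let $a$ be a real point spread function with transfer function $\hat a(\xi)=\sum_ja_j\exp(-\mathrm i\xi\cdot j)$. The eigenvalues of $H$ are values of

$$h(\xi)=|\hat a(\xi)|^2+\lambda^2\beta(\xi).$$

Here $\beta=1$ for $B=I$, and $\beta=4\sin^2(\xi_1/2)+4\sin^2(\xi_2/2)$ for the discrete gradient. In the periodic case, $\xi$ ranges over $(2\pi/N)\{0,\dots,N-1\}^2$. In the Neumann case, where $a$ is assumed even in each index, it ranges over $(\pi/N)\{0,\dots,N-1\}^2$ [2].

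**Lemma 6.1.** *Fix a finitely supported $a$ with $\hat a(0)\ne0$. Suppose that the area of $\{\xi\in[-\pi,\pi]^2:|\hat a(\xi)|\le t\}$ is $O(t^\tau)$, where $0<\tau\le2$. For either choice of $B$ and of boundary conditions, and for $1/N\le\lambda\le1$,*

$$\bar\kappa=O(\lambda^{\tau-2})\quad\text{if }\tau<2,\qquad \bar\kappa=O(\ln(2/\lambda))\quad\text{if }\tau=2.$$

*If $\hat a$ has a zero, then $\kappa\asymp\lambda^{-2}$. The constants depend on $a$ and $\tau$.*

**Proof.** The function $|\hat a|^2+\beta$ is bounded away from zero, so $h\asymp|\hat a|^2+\lambda^2$. The square root of the latter function is Lipschitz, uniformly in $\lambda$, and is at least $1/N$. It therefore varies by a bounded factor on each grid cell. Splitting the resulting integral into dyadic level sets gives

$$\bar\kappa\le C\int_{[-\pi,\pi]^2}\frac{d\xi}{|\hat a|^2+\lambda^2}\le C\sum_{j\ge0,\ 2^j\lambda\le C}(2^j\lambda)^{\tau-2}.$$

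This proves the first claim. At a grid point nearest to a zero of $\hat a$, we have $h\asymp\lambda^2$. Since $h(0)\asymp1$, the second claim follows. $\square$

By the implicit function theorem and compactness, one can take $\tau=1$ whenever $\hat a$ is real and its gradient does not vanish at any of its zeros. We verify this for the out-of-focus blur.

**Corollary 6.1.** *Let $a$ equal $1/29$ on the lattice points with $j_1^2+j_2^2\le9$, and zero elsewhere. Let $B$ be the identity or the gradient, with periodic or Neumann boundary conditions, and let $1/N\le\lambda\le1$. Then $\kappa\asymp\lambda^{-2}$. For all $b,l,u$, problem (1) is solved in the sense of Theorem 5.1 in*

$$n^{1+o(1)}\,\lambda^{-1/2}\ln^2(2/\varepsilon)$$

*expected operations.*

**Proof.** With $X=2\cos\xi_1$ and $Y=2\cos\xi_2$, we have $29\hat a=P(X,Y)$, where

$$P=(X^2+X-1)(Y^2+Y-1)+X^3-3X+Y^3-3Y.$$

At the corners of $[-2,2]^2$, the values of $P$ are $29,5,5,-3$. In particular, $\hat a$ has zeros.

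Suppose that $\hat a$ and its gradient vanish together. The corresponding point $(X,Y)$ is not a corner. If it lies on an edge, then by symmetry one of

$$P(X,2)=X^3+5X^2+2X-3,\qquad P(X,-2)=X^3+X^2-2X-3$$

has a multiple root. This is impossible, since their discriminants are $785$ and $-87$.

Hence $P=P_X=P_Y=0$ at an interior point. If $X=Y$, then $P(X,X)=X^4+4X^3-X^2-8X+1$ has a multiple root. But its signs alternate at $-4,-3,-1,1,2$, so all its roots are simple.

If $X\ne Y$, then $s=X+Y$ and $t=XY$ are local coordinates, and

$$P=\big(t-s+\tfrac32\big)^2+s^3-2s^2-s-\tfrac54.$$

The cubic in $s$ would then have a multiple root, whereas its discriminant is $-1907/16$. Thus Lemma 6.1 applies with $\tau=1$, and Theorem 5.1 completes the proof. $\square$

The last result allows a kernel of any size and shape. Averaging both ends of the spectrum is essential here: for a wide kernel, $\max|\hat a|^2$ can exceed the mean of $|\hat a|^2$ by a factor of order $n$.

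**Corollary 6.2.** *Consider periodic boundary conditions and $n\ge16$. Let $a^0$ be any kernel, scaled so that $\|a^0\|=1$, and let $0<\sigma,\delta\le1$. Obtain $a$ by adding independent centred Gaussian variables of variance $\sigma^2/M^2$ to the entries in a fixed $M\times M$ square, where $2\le M\le N$. With probability at least $1-\delta$,*

$$\bar\kappa\le C\sigma^{-2}\delta^{-3}\ln n$$

*for an absolute constant $C$. This holds simultaneously for all $\lambda\ge0$ if $B=I$, and for all $0\le\lambda\le|\hat a(0)|$ if $B$ is the gradient. On this event, for fixed $\sigma$ and $\delta$, all these problems (1) are solved in $n^{1+o(1)}\ln^2(2/\varepsilon)$ expected operations.*

**Proof.** Put $X_\xi=\sigma^2/|\hat a(\xi)|^2$ and $\omega(\xi)=\max_r|\sin\xi_r|$. The covariance matrix of the real and imaginary parts of $\hat a(\xi)$ has eigenvalues $\sigma^2(1\pm|\zeta_1\zeta_2|)/2$, where

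$$\zeta_r=\frac1M\sum_{t=0}^{M-1}\exp(2\mathrm i\xi_rt).$$

Pairing consecutive values of $t$ gives

$$1-|\zeta_r|^2=\frac1M\sum_t|\exp(2\mathrm i\xi_rt)-\zeta_r|^2\ge\frac{2\lfloor M/2\rfloor}{M}\sin^2\xi_r\ge\frac23\sin^2\xi_r.$$

If $\omega(\xi)>0$, the density of $\hat a(\xi)$ in the plane is therefore at most $2/(\pi\sigma^2\omega(\xi))$. It follows that $\mathbb P(X_\xi>y)\le2/(y\,\omega(\xi))$.

Let $\sum'$ denote summation over the grid frequencies with $\omega(\xi)>0$. Write $2\xi=2\pi m/N$ modulo $2\pi$, with $0<\|m\|_\infty\le N/2$. Each $m$ arises at most four times, and $\omega(\xi)\ge2\|m\|_\infty/N$. Hence $\sum'1/\omega(\xi)\le8n$, and

$$\sum{}'\,\mathbb P(X_\xi>y)\le16n/y.$$

Put $y_0=64n/\delta$. Except with probability $\delta/4$, none of these $X_\xi$ exceeds $y_0$. Integrating the tail bound gives

$$\mathbb E\,\frac1n\sum{}'\min\{X_\xi,y_0\}\le1+16\ln y_0.$$

By Markov's inequality, this truncated mean is at most $4(1+16\ln y_0)/\delta$, except with probability $\delta/4$.

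There are at most four frequencies with $\omega(\xi)=0$. At each of them, $\hat a(\xi)$ is a real Gaussian variable of variance $\sigma^2$. Except with probability $\delta/4$, they all satisfy $X_\xi\le256/\delta^2$. Finally, $\|a\|^2\le2+8/\delta$ except with probability $\delta/4$. Thus, with probability at least $1-\delta$,

$$\Gamma:=\|a\|^2\big\langle|\hat a|^{-2}\big\rangle\le C\sigma^{-2}\delta^{-3}\ln n.$$

By Parseval's identity, $\langle|\hat a|^2\rangle=\|a\|^2$, so

$$\bar\kappa\le\Gamma+\langle\beta\rangle\langle\lambda^2/h\rangle.$$

For $B=I$, the last term is at most one. For the gradient, it is at most

$$\frac4n\Big(\frac{\lambda^2}{|\hat a(0)|^2}+\sum_{\xi\ne0}\frac1{\beta(\xi)}\Big)=O(\ln n).$$

The cost bound follows from Theorem 5.1. $\square$

## 7. Conclusion

For positive definite Hessians diagonalized by the DFT or DCT on a cubic grid, bound-constrained least squares can be solved at a cost governed by the ratio of the arithmetic and harmonic means of the eigenvalues. The same bound holds for reduced Newton systems and for separable convex penalties with computable proximal maps, whatever the active set. In the settings of Section 6, this halves the exponent of $1/\lambda$ for the out-of-focus blur and gives almost linear cost for randomly perturbed periodic blurs.

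The results are asymptotic and assume exact arithmetic. The factor $L(n)^C$ is large, and we make no claim about performance at present image sizes. There is also no gain when a fixed fraction of the eigenvalues lies at each end of the spectrum, since $\bar\kappa$ is then comparable to $\kappa$. Whether $L(n)^C$ can be replaced by a power of $\ln n$ remains open.
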